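# On the Generalization of Hard Prompts for a Fixed Transformer: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard prompt is usually selected on a finite task and then applied to new queries. Yu et al. (2026) proved that on the order of $L$ samples are necessary and sufficient for prompts of length $L$ to generalize, but their lower bound uses a new transformer for each $L$. We determine how far this bound can be improved when the transformer is fixed. First, for every transformer in their model, $O(\ln\ln L)$ samples suffice for sampling accuracy, for pass@$k$, and for their loss criterion with any fixed margin. Second, this is optimal. For margin $\gamma$, a single one-layer transformer needs on the order of $\min\{L,\gamma^{-2}+\ln\ln L\}$ samples, which matches our upper bound for all $\gamma\in[0,1]$. At a fixed positive margin, its worst-case gap on $N$ samples is $(1+o(1))\sqrt{\ln\ln L/(2N)}$, and no transformer has a larger leading constant. Third, with rotary or no positional encoding, a sample size polylogarithmic in $1/\gamma$ suffices for prompts of all lengths at once, although order $L$ can still be necessary at zero margin.

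## 1 Introduction

Prompt optimization adapts a language model to a task by searching for a string to place before every query (Shin et al., 2020; Pryzant et al., 2023). Candidates are compared on finitely many examples. There are exponentially many prompts of length $L$, so long prompts might be expected to overfit.

Yu et al. (2026) made this precise. Their Theorem 6.1 bounds the generalization gap by $O(\sqrt{L\ln T/N})$ for $N$ samples and $T$ tokens. Their Theorem 6.3 shows that a gap close to one is possible when $L$ is proportional to $N$. They conclude that the task should be at least as large as the prompt.

The transformer in their lower bound memorizes a prompt for every possible training set, so it grows with $N$ and $L$. In prompting, however, the model is chosen first. We keep their architecture, fix the transformer, and ask three questions.

**Question 1: How many samples does a fixed transformer need for prompts of length $L$?**

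Yu et al. count an example as solved if its loss is at most $\alpha$. We allow a *margin* $\gamma\ge0$: a training example must have loss at most $\alpha$, and a test example at most $\alpha+\gamma$. We also study the probability that a sampled answer is correct, which needs no margin. The answer is as follows (see Theorem 4.1 and Corollary 4.2).

**Theorem 1.1 (Informal).** *For every transformer, and for sampling accuracy or any fixed positive margin, the expected gap over all prompts of length at most $L$ is at most*
$$\sqrt{\frac{\ln\ln L}{2N}}+O\Big(\frac1{\sqrt N}\Big).$$

Depth, width, weights and vocabulary affect only the second term.

**Question 2: Can this bound be improved further?**

Iterated logarithms in generalization bounds are often artifacts of a union bound. This one is necessary (see Theorem 5.1).

**Theorem 1.2 (Informal).** *One transformer, with one layer and one head, attains the leading term above, including its constant. For every $\gamma\in[0,1]$ it needs on the order of*
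$$d(L,\gamma)=\min\{L,\ \gamma^{-2}+\ln\ln L\}$$
*samples, and every fixed transformer needs $O(d(L,\gamma))$.*

Here $d(L,0)=L$. Thus a fixed transformer can need linearly many samples only at margins $\gamma=O(L^{-1/2})$.

**Question 3: What happens for standard positional encodings?**

The dependence on $L$ then disappears (see Theorem 6.1 and Proposition 6.2).

**Theorem 1.3 (Informal).** *For a transformer of width $w$ with rotary or no positional encoding, $O(\ln^{w+1}(e/\gamma))$ samples suffice for prompts of all lengths. At $\gamma=0$, one transformer without positional encoding needs $\Omega(L)$ samples.*

**Summary.** The table gives the order of the sample size needed for a small constant gap, for the worst fixed transformer in each class. The bound of Yu et al. is of order $L$ throughout.

| Positional encoding | Zero margin | Fixed margin, or sampling accuracy |
|---|---|---|
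| Any bounded relative encoding | $L$ | $\ln\ln L$ |
| Rotary, or none | $L$ | $1$ |

All proofs are in the appendices.

## 2 Related work

**Generalization of prompts.** The closest work is Yu et al. (2026). Their necessary and sufficient condition is uniform over all transformers, so our results do not contradict it. The counting bound also appears in Akinwande et al. (2023), who refine it with a language-model prior. Mguni et al. (2026) give PAC-Bayes bounds for an abstract prompting channel. These arguments do not use the structure of attention. Oymak et al. (2023) analyze one-layer prompt attention under a specific data model.

**Capacity of prompts.** Meyer et al. (2025, 2026) bound the number of outputs that prompts can elicit. Their mean-field covering argument already shows that capacity at fixed precision can saturate as the prompt grows. We need bounds that are uniform over data of unbounded length under relative positional encodings. Theorem 5.1 shows that saturation fails in that setting.

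**Generalization of transformers.** When the weights are learned, bounds with weak or no dependence on the input length are known (Edelman et al., 2022; Trauger and Tewari, 2023; Furuya et al., 2026). Here $L$ is instead the number of learned symbols.

**Techniques.** Lemma B.1 adapts the layer-by-layer sensitivity arguments of Hahn (2020), Yu et al. (2026) and Xiang (2026). Polynomial expansion of attention is used by Alman and Song (2023). Treating Lipschitz compositions by Gaussian comparison follows Bartlett and Mendelson (2002), and Lemma B.3(b) uses the method of Salem and Zygmund (1954). Our example is assembled from generalized Morse sequences (Keane, 1968) and maximal-length sequences (Golomb, 1967). Its analysis at small margins uses a theorem of Mendelson and Vershynin (2003).

## 3 Prerequisite

### 3.1 Data and autoregressive transformer

We use the model of Yu et al. (2026).

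**Data.** The tokens are $\sigma_0,\dots,\sigma_T$, where $T\ge3$ and $\sigma_0$ stops generation. Prompts, queries and answers belong to the set $\Sigma^*$ of finite strings over $\sigma_1,\dots,\sigma_T$. Queries are nonempty, and $\oplus$ denotes concatenation. A task $S=(z_1,\dots,z_N)$ consists of independent query-answer pairs $z_i=(x_i,y_i)$ drawn from a distribution $\mathcal D$.

**Hidden layers.** Position $t$ carries a row vector $h_t\in\mathbb R^w$, initially the embedding of its token. A head with matrices $Q,K,V$ forms $q_t=h_tQ$, $k_s=Kh_s^\top$ and $v_s=h_sV$, and returns
$$\frac{\sum_{s\le t}e^{q_tA_{t-s}k_s}\,v_s}{\sum_{s\le t}e^{q_tA_{t-s}k_s}}.$$
The matrices $A_j\in[-1,1]^{w\times w}$, $j\ge0$, are the relative positional encoding and are part of the transformer. Each layer adds the outputs of its heads to $h_t$, and then applies $h\mapsto h+\mathrm{Relu}(hE_1+b)E_2$.

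A transformer is *rotary* if $A_j=U^j$ for an orthogonal matrix $U$. This covers RoPE (Su et al., 2024) and the absence of positional encoding.

**Output.** The logits $\mathcal F(x)\in\mathbb R^{T+1}$ are an affine function of the final hidden vector. Tokens are sampled from their softmax until $\sigma_0$ appears. Let $\pi_{\mathcal F}(y\mid x)$ be the probability of producing $y$ and then stopping, and let $\mathcal L_{\rm nll}(\mathcal F,x,y)=-\ln\pi_{\mathcal F}(y\mid x)$.

Each head returns a convex combination of its values. By induction over the layers, the hidden vectors are therefore bounded uniformly over all inputs. Fix $R\ge1$ bounding the Euclidean norms of all $q_t,k_s,v_s$. Fix also a lower bound $\kappa\in(0,1/4]$ on all next-token probabilities.

### 3.2 Generalization gap

Fix $\alpha>0$. Let $\mathcal A_{S,\alpha}(P)$ be the fraction of pairs in $S$ with $\mathcal L_{\rm nll}(\mathcal F,P\oplus x,y)\le\alpha$, and let $\mathcal A_{\mathcal D,\alpha}(P)$ be the probability of this event under $\mathcal D$. Define
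$$\mathrm{Gap}_\gamma(\mathcal F,L,N)=\sup_{\mathcal D}\ \mathbb E_S\max_{\mathrm{len}(P)\le L}\big(\mathcal A_{S,\alpha}(P)-\mathcal A_{\mathcal D,\alpha+\gamma}(P)\big).$$
At $\gamma=0$ this is the overfitting direction of the gap studied by Yu et al.

A *score* is a function $\phi(P,z)\in[0,1]$. We write $\phi_S(P)$ and $\phi_{\mathcal D}(P)$ for its empirical and population means. Put
$$\Delta_t(P,P')=\max_{\mathrm{len}(x)=t}\|\mathcal F(P\oplus x)-\mathcal F(P'\oplus x)\|_\infty .$$

**Definition 3.1.** For $\lambda\ge1$, a score is *$\lambda$-regular* if for each $z$ there is a probability distribution $\nu_z$ on the positive integers such that
$$|\phi(P,z)-\phi(P',z)|\le\lambda\sum_t\nu_z(t)\Delta_t(P,P')\qquad\text{for all }P,P'.$$
Its *horizon* is $\mathbb E_{z\sim\mathcal D}\sum_t t\,\nu_z(t)$.

**Lemma 3.2.** *The following scores are regular.*

1. *For any verifier, the probability that an answer sampled from $\pi_{\mathcal F}(\cdot\mid P\oplus x)$ is accepted for $z$ is $\kappa^{-1}$-regular. The corresponding pass@$k$ is $k\kappa^{-1}$-regular. Both have horizon at most $\mathbb E\,\mathrm{len}(x)+\kappa^{-1}$.*
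2. *The per-token loss $\mathcal L_{\rm nll}/(\mathrm{len}(y)+1)$, divided by $\ln(1/\kappa)$, is $2$-regular.*
3. *For $\gamma>0$, the ramp score $\min\{1,\mathrm{Relu}(\alpha+\gamma-\mathcal L_{\rm nll})/\gamma\}$ is $\frac{2(\alpha+\gamma)}{\kappa\gamma}$-regular.*

Below, $C$ and $c$ denote positive constants that depend only on the transformer and on $\alpha$. They may change from line to line.

## 4 Generalization bound for a fixed transformer

In this section we show that the prompts of length at most $L$ overfit no more than about $\log_2L$ hypotheses would. Let $B_L=\lceil\log_2L\rceil+2$.

**Theorem 4.1.** *For every transformer, every $\lambda$-regular score and every distribution,*
$$\mathbb E_S\max_{\mathrm{len}(P)\le L}|\phi_S(P)-\phi_{\mathcal D}(P)|\le\frac{C\lambda}{\sqrt N}+\sqrt{\frac{\ln(2B_L)}{2N}}.$$
*With probability at least $1-\delta$, the maximum itself satisfies this bound with $\ln(2B_L/\delta)$ in place of $\ln(2B_L)$.*

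**Proof Idea.** A prompt of length $p$ affects the $t$-th later position only through correlations
$$\frac1{p+t}\sum_{j<p}a(t+j)\,b_j,$$
where $a$ depends on the positional encoding and $b$ on the prompt. A Gaussian comparison reduces a transformer of any depth to these linear functions. For $p$ in one dyadic range, their Gaussian complexity is $O(N^{-1/2})$. Only the choice of the range remains.

Applying the theorem to the ramp score gives the following.

**Corollary 4.2.** *For every transformer, $L\ge3$ and $\gamma\in[0,1]$,*
$$\mathrm{Gap}_\gamma(\mathcal F,L,N)\le C\min\Big\{1,\sqrt{d(L,\gamma)/N}\Big\}.$$
*For fixed $\gamma>0$, the gap is at most $(1+o(1))\sqrt{\ln\ln L/(2N)}$ as $L\to\infty$, uniformly in $N$.*

If the data have finite mean length, no limit on the prompt length is needed.

**Proposition 4.3.** *If a $\lambda$-regular score has horizon at most $n$, then*
$$\mathbb E_S\sup_{P\in\Sigma^*}|\phi_S(P)-\phi_{\mathcal D}(P)|\le C\lambda\sqrt{\ln(2n)/N}.$$

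**Remark 4.4.** The proofs of Theorems 4.1 and 6.1 and Proposition 4.3 use only the boundedness of the prompt embeddings. They apply to soft prompts with vectors in a fixed ball, by passing to a countable dense set. The constants then depend on the radius.

## 5 Tightness of the bound

A single transformer matches Corollary 4.2 and the dependence on $L$, $n$ and $N$ in the other two bounds.

**Theorem 5.1.** *For every $T\ge3$ and $\alpha>0$ there is a transformer $\mathcal F_*$, with one layer, one head and width five, such that the following hold for $L\ge4^8$ and $N\ge1$.*

1. *For every $\gamma\in[0,1]$,*
$$\mathrm{Gap}_\gamma(\mathcal F_*,L,N)\ge c\min\Big\{1,\sqrt{d(L,\gamma)/N}\Big\}.$$
2. *For fixed $\gamma\in(0,1]$, as $L\to\infty$ and $N/\ln\ln L\to\infty$,*
$$\mathrm{Gap}_\gamma(\mathcal F_*,L,N)=(1+o(1))\sqrt{\frac{\ln\ln L}{2N}}.$$
3. *For every $n\ge16$ there is a distribution, with queries of length at most $n$ and one-token answers, for which the accuracy $\phi(P,z)=\pi_{\mathcal F_*}(y\mid P\oplus x)$ satisfies*
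$$\mathbb E_S\max_{\mathrm{len}(P)\le L}|\phi_S(P)-\phi_{\mathcal D}(P)|\ge c\min\Bigg\{1,\sqrt{\frac{\min\{\ln\ln L,\ln n\}}N}\Bigg\}.$$

**Proof Idea.** The head computes the correlation above exactly. At each scale $4^k$, the positional encoding contains a sequence whose autocorrelations at the shifts $1,4,4^2,\dots$ have prescribed signs and constant size. A prompt that copies this sequence therefore computes a prescribed Boolean function of the query length. Each scale supplies one new hypothesis, and we make order $\ln L$ of these pairwise independent. A second family of sequences, with nearly orthogonal shifts, supplies the term $\gamma^{-2}$.

The iterated logarithm is also unavoidable for any method of selecting a prompt.

**Corollary 5.2.** *Let $\gamma>0$, $\alpha+\gamma<\ln2$, $0<\epsilon\le1/100$ and $L\ge4^8$. Suppose that for every $\mathcal D$, with probability at least $0.99$, a rule maps $S$ to a prompt $\hat P$ for $\mathcal F_*$, of any length, such that*
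$$\mathcal A_{\mathcal D,\alpha+\gamma}(\hat P)\ge\max_{\mathrm{len}(P)\le L}\mathcal A_{\mathcal D,\alpha}(P)-\epsilon .$$
*Then $N\ge c\,\epsilon^{-2}\ln\ln L$.*

By Theorem 4.1, maximizing the empirical ramp score meets this requirement with $O(\epsilon^{-2}\ln\ln L)$ samples for fixed $\gamma$.

## 6 Rotary transformers

The positional encoding of $\mathcal F_*$ behaves differently at every scale. A rotary encoding cannot produce the same effect.

**Theorem 6.1.** *For every rotary transformer of width $w$, every $\lambda$-regular score and every distribution,*
$$\mathbb E_S\sup_{P\in\Sigma^*}|\phi_S(P)-\phi_{\mathcal D}(P)|\le C\sqrt{\ln^{w+1}(e\lambda)/N}.$$
*In particular, $\mathrm{Gap}_\gamma(\mathcal F,L,N)\le C\sqrt{\ln^{w+1}(e/\gamma)/N}$ for all $L$ and all $\gamma\in(0,1]$.*

**Proof Idea.** A prompt is described, up to a small error, by its length $p$ and polylogarithmically many moments of its rotated keys and values. The length enters through the functions $t\mapsto p/(p+t)$. These are totally ordered, so they have small empirical covering numbers.

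The margin cannot be dropped, even without positional encoding.

**Proposition 6.2.** *For every $T\ge5$ and $\alpha>0$ there is a three-layer transformer $\mathcal F$ with all $A_j=\mathrm{Id}$ such that, for all $L\ge3$ and $N\ge1$,*
$$\mathrm{Gap}_0(\mathcal F,L,N)\ge\max\Bigg\{1-\frac N{L-1},\ \ \frac18\min\bigg\{1,\sqrt{\frac{L-1}N}\bigg\}\Bigg\}.$$

**Proof Idea.** The transformer encodes the prompt injectively as a real number. A long query then describes a piecewise linear function of that number, which can extract any chosen bit of the prompt.

In particular, the near-total overfitting found by Yu et al. occurs for one transformer at all lengths.

## 7 Conclusion

For a fixed transformer, the linear sample requirement for hard prompts can be lowered to order $\min\{L,\gamma^{-2}+\ln\ln L\}$, and in general no further. The term $L$ comes from distinguishing very small changes in the loss. The term $\ln\ln L$ comes from the positional encoding and is absent for rotary transformers.

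**Limitation and future work.** Our constants grow at least exponentially with the bound on the attention scores. The counting bound may therefore be numerically better for deployed models. The distributions in the lower bounds depend on $L$. The model excludes attention scores that are rescaled with the context length, and parts 1 and 3 of Lemma 3.2 rely on the uniform bound $\kappa$. We have not determined the best exponent of the logarithm in Theorem 6.1.

## Appendix A. Details of setting

### A.1 Standard facts

The following can be found in Boucheron et al. (2013) and Vershynin (2018). Variables $g$ with subscripts are independent standard Gaussians. For a finite family of prompts, put
$$X_P=\frac1{\sqrt N}\sum_ig_i\phi(P,z_i),\qquad \mathrm{dist}_S(P,P')^2=\frac1N\sum_i|\phi(P,z_i)-\phi(P',z_i)|^2 .$$

- **Symmetrization.** $\mathbb E\max_P|\phi_S(P)-\phi_{\mathcal D}(P)|\le CN^{-1/2}(1+\mathbb E\max_PX_P)$.
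- **Sudakov–Fernique.** If centered Gaussian vectors satisfy $\mathbb E(X_P-X_{P'})^2\le\mathbb E(Y_P-Y_{P'})^2$ for all $P,P'$, then $\mathbb E\max X_P\le\mathbb E\max Y_P$.
- **Dudley.** Given $S$, we have $\mathbb E\max_PX_P\le C\int_0^1\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number for $\mathrm{dist}_S$.
- **Bounded differences.** If changing one sample changes $Z$ by at most $1/N$, then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2/(8N)}$ for all real $\theta$.
- **Gaussian maxima.** The expected maximum absolute value of $m$ centered Gaussians of variance at most one is at most $\sqrt{2\ln(2m)}$.

### A.2 Proof of Lemma 3.2

Suppose the logits change by at most $\Delta$ in each coordinate. Differentiating the softmax shows that each log-probability changes by at most $2\Delta$, and the distribution by at most $\Delta$ in total variation.

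(1) Couple the generations from $P\oplus x$ and $P'\oplus x$ maximally at each step. They agree on $r$ non-stop tokens with probability at most $(1-\kappa)^r$. Hence they ever differ with probability at most $\sum_{r\ge0}(1-\kappa)^r\Delta_{\mathrm{len}(x)+r}$. Take $\nu_z(\mathrm{len}(x)+r)=\kappa(1-\kappa)^r$. For pass@$k$, the map $a\mapsto1-(1-a)^k$ is $k$-Lipschitz on $[0,1]$.

(2) The two losses differ by at most $2\sum_{r=0}^{\mathrm{len}(y)}\Delta_{\mathrm{len}(x)+r}$. Take $\nu_z$ uniform on these indices. Each token costs at most $\ln(1/\kappa)$, and $\ln(1/\kappa)\ge1$.

(3) Each token costs at least $-\ln(1-\kappa)\ge\kappa$. If $\kappa(\mathrm{len}(y)+1)\ge\alpha+\gamma$, the score is zero for every prompt. Otherwise the sum in (2) has fewer than $(\alpha+\gamma)/\kappa$ terms, and the ramp is $\gamma^{-1}$-Lipschitz in the loss. ∎

## Appendix B. Proofs of Section 4

### B.1 Reduction to linear functions

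Let $P$ have length $p$, and let $\mathfrak h$ be a head in any layer. Number the prompt positions backwards by $j=0,\dots,p-1$, and let $k_j^P,v_j^P$ be their keys and values. By causality these do not depend on what follows $P$. Write $\bar v=(v,1)\in\mathbb R^{w+1}$. For $t\ge1$ define
$$G^P_{\mathfrak h,t}(q)=\frac1{p+t}\sum_{j<p}e^{qA_{t+j}k^P_j}\,\bar v^P_j,\qquad 
\rho_t(P,P')=\max_{\mathfrak h}\sup_{\|q\|_2\le R}\|G^P_{\mathfrak h,t}(q)-G^{P'}_{\mathfrak h,t}(q)\|_\infty .$$

**Lemma B.1.** *There are probability distributions $\mu_t$ on $\{1,\dots,t\}$, independent of $P$ and $P'$, such that $\Delta_t(P,P')\le C\sum_s\mu_t(s)\rho_s(P,P')$.*

*Proof.* Append the same string to $P$ and $P'$, and number its positions $1,2,\dots$. Let $\varepsilon^l_t$ be the distance between the two hidden vectors at position $t$ after layer $l$. Then $\varepsilon^0_t=0$.

In the run with $P$, head $\mathfrak h$ returns $(Y_1,\dots,Y_w)/Y_{w+1}$ at position $t$, where
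$$Y=G^P_{\mathfrak h,t}(q_t)+\frac t{p+t}\cdot\frac1t\sum_{s=1}^te^{q_tA_{t-s}k_s}\bar v_s .$$
All attention scores have absolute value at most $wR^2$. Thus $\|Y\|_\infty\le Re^{wR^2}$ and $Y_{w+1}\ge e^{-wR^2}$. The ratio is $C$-Lipschitz on the convex set defined by these inequalities.

The maps $G^P_{\mathfrak h,t}$ and $(q,k,v)\mapsto e^{qA_jk}\bar v$ are bounded by $C$ and are $C$-Lipschitz on balls of radius $R$. The last coordinate of $G^P_{\mathfrak h,t}(0)$ is $p/(p+t)$, so the factors $t/(p+t)$ in the two runs differ by at most $\rho_t$. The feedforward map is Lipschitz. Together these facts give
$$\varepsilon^l_t\le C\Big(\frac12\varepsilon_t^{l-1}+\frac1{2t}\sum_{s\le t}\varepsilon_s^{l-1}+\rho_t\Big).$$

Let $M$ be the Markov kernel that stays at $t$ with probability $1/2$ and otherwise moves to a uniform point of $\{1,\dots,t\}$. For depth $D$, iteration gives $\varepsilon^D\le\sum_{r<D}C^{r+1}M^r\rho$. Take $\mu_t=D^{-1}\sum_{r<D}M^r(t,\cdot)$ and apply the output map. ∎

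For a regular score, define the probability distribution
$$\nu_S=\frac1N\sum_i\sum_t\nu_{z_i}(t)\mu_t.$$
Since $\mu_t$ is supported on $\{1,\dots,t\}$, the expected mean of $\nu_S$ is at most the horizon. Lemma B.1 and Jensen's inequality give
$$\mathrm{dist}_S(P,P')^2\le C\lambda^2\sum_t\nu_S(t)\rho_t(P,P')^2.\tag{1}$$

For a sequence $a$ with values in $[-1,1]$, a finite measure $\nu$ on the positive integers, and a finite set $I$ of lengths, define
$$Z_j(u)=\sum_{t\ge1}g_t\sqrt{\nu(t)}\,\frac{a(t+j)}{u+t}\quad(u\ge0),\qquad W(a,\nu,I)=\mathbb E\max_{p\in I}\sum_{j<p}|Z_j(p)|.$$
Since $\sum_t\sqrt{\nu(t)}/t<\infty$, the series and its derivative converge uniformly in $u$ almost surely.

**Lemma B.2.** *For every $\lambda$-regular score,*
$$\mathbb E_S\max_{\mathrm{len}(P)\in I}|\phi_S(P)-\phi_{\mathcal D}(P)|\le\frac{C\lambda}{\sqrt N}\Big(1+\mathbb E_S\sup_aW(a,\nu_S,I)\Big).$$

*Proof.* We expand the exponential in $G$. An index $\iota$ consists of a head $\mathfrak h$, a coordinate $l\le w+1$, a degree $m\ge0$, and two tuples $\mathbf i,\mathbf i'\in\{1,\dots,w\}^m$. Put
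$$\omega_\iota=\frac{R^{2m+1}}{m!},\qquad a_\iota(j)=\prod_{r=1}^m A_j[i_r,i'_r],\qquad b^P_{\iota,j}=\frac{\bar v^P_j[l]}R\prod_{r=1}^m\frac{k^P_j[i'_r]}R,$$
and
$$c^P_\iota(t)=\frac1{p+t}\sum_{j<p}a_\iota(t+j)\,b^P_{\iota,j}.$$
Then $|a_\iota|\le1$ and $|b^P_{\iota,j}|\le1$, and
$$G^P_{\mathfrak h,t}(q)[l]=\sum_{m,\mathbf i,\mathbf i'}\omega_\iota\,c_\iota^P(t)\prod_{r=1}^m\frac{q[i_r]}R .$$
There are at most $Cw^{2m}$ indices of degree $m$. Hence both $\sum_\iota\omega_\iota$ and $\sum_\iota\sqrt{\omega_\iota}$ are finite. By Cauchy–Schwarz,
$$\rho_t(P,P')^2\le C\sum_\iota\omega_\iota|c^P_\iota(t)-c^{P'}_\iota(t)|^2 .$$

Condition on $S$. By (1), the increments of $X_P$ are dominated in $L^2$ by those of
$$Y_P=C\lambda\sum_\iota\sqrt{\omega_\iota}\sum_tg_{\iota,t}\sqrt{\nu_S(t)}\,c_\iota^P(t).$$
Sudakov–Fernique and $|b^P_{\iota,j}|\le1$ give
$$\mathbb E\max_PX_P\le C\lambda\sum_\iota\sqrt{\omega_\iota}\,W(a_\iota,\nu_S,I).$$
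Symmetrization completes the proof. ∎

**Lemma B.3.** *Let $|\nu|$ be the total mass of $\nu$.*

*(a) If $I\subset[m/2,m]$ for a positive integer $m$, then $W(a,\nu,I)\le2\sqrt{|\nu|}$.*

*(b) If $\nu$ is supported on $\{1,\dots,n\}$, then $W(a,\nu,I)\le C\sqrt{|\nu|\ln(2n)}$ for every finite $I$.*

*Proof.* By scaling, assume $|\nu|=1$.

(a) Computing variances gives $\mathbb E|Z_j(m)|\le1/m$ and $\mathbb E|Z_j'(u)|\le u^{-2}$. Therefore
$$W\le\sum_{j<m}\mathbb E\Big(|Z_j(m)|+\int_{m/2}^m|Z_j'(u)|\,du\Big)\le m\Big(\frac1m+\frac1m\Big)=2.$$

(b) For $1\le p\le n$, the sum $\sum_{j<p}|Z_j(p)|$ is at most $\max_{j<p}|pZ_j(p)|$. Over all such $p$, this involves at most $n^2$ Gaussians of variance at most one.

For $p>n$, the sum involves at most $2p$ entries of $a$. Let $f_r(\theta)=\sum_{t\le r}g_t\sqrt{\nu(t)}e^{\mathrm it\theta}$. Cauchy–Schwarz and Parseval's identity give
$$\sum_{j<p}|Z_j(p)|\le\sqrt p\,\sqrt{2p}\ \sup_\theta\Big|\sum_t\frac{g_t\sqrt{\nu(t)}}{p+t}e^{\mathrm it\theta}\Big|\le\sqrt2\max_{r\le n}\|f_r\|_\infty .$$
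The last step is summation by parts with the decreasing weights $p/(p+t)\le1$.

Bernstein's inequality $\|f_r'\|_\infty\le n\|f_r\|_\infty$ shows that $\|f_r\|_\infty$ is at most twice the maximum of $|f_r|$ on $8n$ equally spaced points. The real and imaginary parts at these points, over all $r$, are $16n^2$ Gaussians of variance at most one. The bound on Gaussian maxima finishes both cases. ∎

### B.2 Proof of Theorem 4.1

Cover $\{0,\dots,L\}$ by the $B_L$ sets $\{0\}$, $\{1\}$ and $(2^{r-1},2^r]$, $1\le r\le\lceil\log_2L\rceil$. For each set $I$ and each sign, let
$$V=\max_{\mathrm{len}(P)\in I}\pm\big(\phi_S(P)-\phi_{\mathcal D}(P)\big).$$
Lemmas B.2 and B.3(a) give $\mathbb EV\le C\lambda/\sqrt N$; note that $W=0$ for $I=\{0\}$.

Changing one sample changes $V$ by at most $1/N$. Hence the maximum of the $2B_L$ variables $V-\mathbb EV$ has mean at most
$$\inf_{\theta>0}\Big(\frac{\ln(2B_L)}\theta+\frac\theta{8N}\Big)=\sqrt{\frac{\ln(2B_L)}{2N}}.$$
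It exceeds $\epsilon$ with probability at most $2B_Le^{-2N\epsilon^2}$. Both claims follow. ∎

### B.3 Proof of Corollary 4.2

There are at most $(T+1)^L$ prompts of length at most $L$. The same maximal inequality therefore gives $\mathrm{Gap}_\gamma\le\mathrm{Gap}_0\le\sqrt{L\ln(T+1)/(2N)}$. Also $\mathrm{Gap}_\gamma\le1$.

For $\gamma>0$, the ramp score lies between the indicators of $\mathcal L_{\rm nll}\le\alpha$ and $\mathcal L_{\rm nll}\le\alpha+\gamma$. Thus
$$\mathcal A_{S,\alpha}(P)-\mathcal A_{\mathcal D,\alpha+\gamma}(P)\le\phi_S(P)-\phi_{\mathcal D}(P).\tag{2}$$
Apply Theorem 4.1 with $\lambda\le C/\gamma$, and use $\ln(2B_L)=\ln\ln L+O(1)$. ∎

### B.4 Proof of Proposition 4.3

We may assume that $n$ is an integer. Let $J_0=[1,n]$ and $J_r=(2^{r-1}n,2^rn]$ for $r\ge1$. Markov's inequality gives $\mathbb E_S\,\nu_S(J_r)\le2^{1-r}$. Split the series defining $Z_j$ over these sets. Lemma B.3(b) and Jensen's inequality give
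$$\mathbb E_S\sup_aW(a,\nu_S,I)\le C\sum_{r\ge0}\sqrt{2^{1-r}\ln(2^{r+1}n)}\le C\sqrt{\ln(2n)}.$$
Apply Lemma B.2 with $I=\{0,\dots,L\}$, and let $L\to\infty$ by monotone convergence. ∎

## Appendix C. Proofs of Section 5

### C.1 Two lemmas

A set of query-answer pairs is *$\gamma$-shattered at length $L$* if, for each of its subsets, some prompt of length at most $L$ has loss at most $\alpha$ on that subset and more than $\alpha+\gamma$ on the other pairs.

**Lemma C.1.** *Let $\hat p$ be the empirical distribution of $N$ uniform draws from $m\ge2$ points. Then*
$$\frac12\,\mathbb E\sum_i\Big|\hat p_i-\frac1m\Big|\ge\max\Big\{1-\frac Nm,\ \frac18\min\big\{1,\sqrt{m/N}\big\}\Big\}.$$
*If $m$ pairs are $\gamma$-shattered at length $L$, then $\mathrm{Gap}_\gamma(\mathcal F,L,N)$ is at least this large.*

*Proof.* We have $\frac12\sum_i|\hat p_i-1/m|=\max_B(\hat p(B)-|B|/m)$, where $B$ ranges over subsets. This gives the last claim, with $\mathcal D$ uniform on the pairs. Taking $B$ to be the observed points gives $1-N/m$, which also settles the case $N\le m/2$.

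For $N>m/2$, the centered binomial $V=N\hat p_i-N/m$ has variance $v\ge N/(2m)\ge1/4$. Its fourth moment is at most $3v^2+v\le7v^2$. Hölder's inequality gives $\mathbb E|V|\ge v^{3/2}/(\mathbb EV^4)^{1/2}\ge\sqrt{v/7}$. The left side is therefore at least $\frac12\sqrt{m/(14N)}\ge\frac18\sqrt{m/N}$. ∎

We use Theorem 1 of Mendelson and Vershynin (2003) in the following form, with an absolute constant $c_0>0$. Let $0<\eta<1$, and let the points of $\mathcal G\subset[-1,1]^n$ be at pairwise Euclidean distance at least $\eta\sqrt n$. Then there are a set $J$ of at least $c_0\ln|\mathcal G|/\ln(2/\eta)$ coordinates and levels $\theta_i$ such that, for every $h\in\{\pm1\}^J$, some $f\in\mathcal G$ satisfies $h_i(f_i-\theta_i)\ge c_0\eta$ for all $i\in J$.

**Lemma C.2.** *Let $H\in\{\pm1\}^{n\times n}$ satisfy $H^\top H=(n+1)\mathrm{Id}-\mathbf 1\mathbf 1^\top$, with $n$ sufficiently large. There is a set $J$ of at least $cn$ rows such that, for every $h\in\{\pm1\}^J$, some $b\in\{0,\pm1\}^n$ satisfies $h_i(Hb)_i\ge c\sqrt n$ for all $i\in J$.*

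*Proof.* For $b\in\{\pm1\}^n$ let $f^b=Hb/\sqrt n$, and let $\bar f^b$ be its coordinatewise truncation to $[-10,10]$. For uniform $b$,
$$\mathbb E(f^b_i-\bar f^b_i)^2\le\mathbb E(f_i^b)^4/100\le3/100.$$
By Markov's inequality, at least half of all $b$ satisfy $\|f^b-\bar f^b\|_2\le\sqrt n/4$. At least $2^n/(2n+2)$ of these have the same coordinate sum.

A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. Greedy selection therefore leaves at least $e^{n/8}/(2n+2)$ of these vectors, at pairwise Hamming distance more than $n/4$. For any two of them, equality of the coordinate sums gives
$$\|f^b-f^{b'}\|_2^2=\frac{n+1}n\|b-b'\|_2^2\ge n.$$
Hence $\|\bar f^b-\bar f^{b'}\|_2\ge\sqrt n/2$.

Apply the quoted theorem to the vectors $\bar f^b/10$ with $\eta=1/20$. It gives a set $J$ with $|J|\ge cn$. Given $h$, let $b^+$ and $b^-$ realize the patterns $h$ and $-h$. Then $h_i(\bar f_i^{b^+}-\bar f_i^{b^-})\ge c$ on $J$. Truncation is monotone and $1$-Lipschitz, so the same holds without truncation. Take $b=(b^+-b^-)/2$. ∎

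### C.2 Proof of Theorem 5.1

**Step 1. The transformer.** Let $a(0),a(1),\dots\in\{\pm1\}$ be the sequence defined in Steps 2 and 3, with $a(j)=1$ for $j<4$. Set
$$A_{2j}=\ln\big(1+\tfrac12a(j)\big)\,\mathrm{Id},\qquad A_{2j+1}=\ln\big(1-\tfrac12a(j)\big)\,\mathrm{Id}.$$
All entries lie in $[-1,1]$.

Give $\sigma_1$ the value $1$, give $\sigma_2$ the value $-1$, and give all other tokens the value $0$. Embed a token as $(1,\text{value},\chi,0,0)$, where $\chi$ is the indicator of $\sigma_3$. The matrices $Q$ and $K$ project onto the first coordinate, and $V$ copies the second coordinate to the fourth. The head thus writes a weighted average $u\in[-1,1]$ of the values into the fourth coordinate. The feedforward layer writes
$$\mathrm{Relu}(u+\chi-1)-\mathrm{Relu}(-u+\chi-1)=\chi u\tag{3}$$
into the fifth.

Define $\tau$ by $\ln(1+Te^{-\tau})=\alpha/2$. The logits of $\sigma_0,\sigma_1,\sigma_2$ are
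$$\tau(1-\chi),\qquad\tau\chi+\beta\chi u,\qquad-\beta\chi u,$$
and all other logits are zero. The constant $\beta>0$ is chosen below.

Stopping after $\sigma_1$ or $\sigma_2$ costs exactly $\alpha/2$. After a query ending in $\sigma_3$, the answers $\sigma_1$ and $\sigma_2$ therefore have losses
$$\ell_1(u)=\tfrac\alpha2+\ln\big(1+(T-1)e^{-\tau-\beta u}+e^{-\tau-2\beta u}\big),$$
$$\ell_2(u)=\tfrac\alpha2+\ln\big(1+(T-1)e^{\beta u}+e^{\tau+2\beta u}\big).$$
The function $\ell_1$ is convex and decreasing, with $\ell_1(0)=\alpha$. Choose $\beta$ so large that $\ell_1'(0)\le-10$ and $\ell_2(-1/9)\le\alpha$. Then
$$\ell_1(u)\le\alpha\ \text{ if }u\ge0,\qquad\ell_1(u)>\alpha+\gamma\ \text{ if }u<0\text{ and }|u|\ge\gamma/9.\tag{4}$$

For $b=(b_0,\dots,b_{p-1})\in\{0,\pm1\}^p$, let $P(b)$ be the prompt of length $2p$ over $\sigma_1,\sigma_2,\sigma_3$ whose tokens at distances $2j$ and $2j+1$ from its last position have values $b_j$ and $-b_j$. Let $x_t$ consist of $2t$ copies of $\sigma_3$. At the last position of $P(b)\oplus x_t$, the unnormalized attention weights sum to $2(p+t)$. Hence
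$$u=u(b,t)=\frac1{2(p+t)}\sum_{j<p}a(t+j)\,b_j.\tag{5}$$

**Step 2. One hypothesis at each scale.** Write each $k\ge1$ uniquely as $k=2^r+\sum_{l<r}\xi_l2^l$, with $\xi\in\{0,1\}^r$. For each $r$, list $\{0,1\}^r$ as $e_0,\dots,e_{2^r-1}$, starting with the $r$ unit vectors. Let $j_i$ be the coefficient of $4^i$ in the base-four expansion of $j$. Define
$$a(j)=\prod_{i<2^r}(-1)^{\langle\xi,e_i\rangle j_i}\qquad(4^k\le j<2\cdot4^k).$$

Take $p=2\cdot4^k$. Let $b_j=a(j)$ on this block and $b_j=0$ for $j<4^k$, and put $P_\xi=P(b)$. Its length is $4^{k+1}\le4^{2^{r+1}}$.

Fix $i<2^r$, so that $i\le k-1$. For three quarters of the $j$ in the block, $j_i\ne3$. Adding $4^i$ to such a $j$ causes no carry, so $a(j)a(j+4^i)=(-1)^{\langle\xi,e_i\rangle}$. The remaining products have absolute value one. By (5),
$$(-1)^{\langle\xi,e_i\rangle}\,u(b,4^i)\ge\frac{4^k/2}{2(2\cdot4^k+4^{k-1})}=\frac19.\tag{6}$$

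Let $r(L)=\lfloor\log_2\log_4L\rfloor-1\ge2$. For $r\le r(L)$, all the prompts $P_\xi$ with $\xi\in\{0,1\}^r$ have length at most $L$. By (4) and (6), the $r$ pairs $(x_{4^i},\sigma_1)$, $i<r$, are $\gamma$-shattered at length $L$ for every $\gamma\le1$. Their queries have length less than $4^r$.

**Step 3. Small margins.** For $k\ge1$ let $n=4^k-1$. Let $\zeta$ generate the multiplicative group of $\mathbb F_{4^k}$, and let $\psi:\mathbb F_{4^k}\to\{\pm1\}$ be a nontrivial additive character. Define
$$a(2\cdot4^k+j)=\psi(\zeta^j)\qquad(0\le j<2\cdot4^k).$$
This completes the definition of $a$, and hence of $\mathcal F_*$.

Let $H_{ij}=\psi(\zeta^{i+j})$ for $0\le i,j<n$. The sum $\sum_i\psi(\zeta^i(\zeta^j+\zeta^{j'}))$ is $n$ if $j=j'$ and $-1$ otherwise. So Lemma C.2 applies for large $k$.

For $b\in\{0,\pm1\}^n$ and $t=2\cdot4^k+i$ with $i<n$, equation (5) reads $u=(Hb)_i/(2(n+t))$. Moreover $n+t\le4^{k+1}$. Prompts of length $2n$ therefore realize all sign patterns of $u$ on at least $cn$ queries, with $|u|\ge c_12^{-k}$ for an absolute constant $c_1>0$.

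By (4), these queries, with answer $\sigma_1$, are $\gamma$-shattered at length $L$ whenever
$$4^k\le\min\{L/2,\ c_1^2\gamma^{-2}\}.$$
Choose the largest such $k$. If $\min\{L,\gamma^{-2}\}$ exceeds a sufficiently large constant, this gives a shattered set of size at least $c\min\{L,\gamma^{-2}\}$.

**Step 4. Proof of part 1.** Step 2 gives a shattered set of size $r(L)\ge\max\{2,c\ln\ln L\}$. Since
$$d(L,\gamma)\le\min\{L,\gamma^{-2}\}+\ln\ln L,$$
Step 2 or Step 3 gives a shattered set of size at least $\max\{2,c\,d(L,\gamma)\}$. Apply Lemma C.1.

**Step 5. Proof of part 2.** The upper bound is Corollary 4.2. For the lower bound, take $r=r(L)$ and let $\mathcal D$ be uniform on all $2^r$ pairs $(x_{4^i},\sigma_1)$, $i<2^r$. Identify the pair with index $i$ with $e_i$. The sample is then a sequence of independent uniform vectors $V_1,\dots,V_N\in\{0,1\}^r$.

For $\xi\ne0$, equations (4) and (6) give
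$$\mathcal A_{S,\alpha}(P_\xi)-\mathcal A_{\mathcal D,\alpha+\gamma}(P_\xi)=\frac{M_\xi}{2N},\qquad M_\xi=\sum_{i=1}^N(-1)^{\langle\xi,V_i\rangle}.$$
For $\xi=0$ the difference is zero, so the maximum over prompts is nonnegative. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence the $M_\xi$, $\xi\ne0$, are pairwise independent, and each is a sum of $N$ independent uniform signs.

The moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives $\Pr(M_\xi\ge\theta\sqrt N)=e^{-(1+o(1))\theta^2/2}$ when $\theta\to\infty$ and $\theta=o(\sqrt N)$. Fix $\eta\in(0,1)$ and take $\theta=(1-\eta)\sqrt{2\ln\ln L}$. This probability is then $(\ln L)^{-(1-\eta)^2+o(1)}$.

There are $2^r-1\ge c\ln L$ nonzero vectors $\xi$. The number with $M_\xi\ge\theta\sqrt N$ therefore has mean tending to infinity. Its variance is at most its mean, so by Chebyshev's inequality it is positive with probability tending to one. Consequently
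$$\mathrm{Gap}_\gamma\ge(1-o(1))\frac\theta{2\sqrt N}=(1-\eta-o(1))\sqrt{\frac{\ln\ln L}{2N}}.$$
Let $\eta\to0$.

**Step 6. Proof of part 3.** Let $n$ now be the bound on the query length. Take $r=\min\{r(L),\lfloor\log_4n\rfloor\}\ge2$, and let $\mathcal D$ be uniform on the $r$ shattered pairs of Step 2. Given the sample, choose $P_\xi$ with $u>0$ exactly where $\hat p_i>1/r$, and choose $P_{\xi'}$ with the opposite signs. By (6),
$$(\phi_S-\phi_{\mathcal D})(P_\xi)-(\phi_S-\phi_{\mathcal D})(P_{\xi'})\ge\big(e^{-\ell_1(1/9)}-e^{-\ell_1(-1/9)}\big)\sum_i\Big|\hat p_i-\frac1r\Big|.$$
One of the two gaps has absolute value at least half the right side. Lemma C.1 and $r\ge c\min\{\ln\ln L,\ln n\}$ finish the proof. ∎

### C.3 Proof of Corollary 5.2

Consider distributions on the $r=r(L)$ shattered queries of Step 2, with answers in $\{\sigma_1,\sigma_2\}$. By (6) and the choice of $\beta$, every labeling of these queries has loss at most $\alpha$ under some $P_\xi$. The benchmark $\max_P\mathcal A_{\mathcal D,\alpha}(P)$ is therefore at least the accuracy of the best classifier on these points.

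Since $\alpha+\gamma<\ln2$, at most one answer to each query has loss at most $\alpha+\gamma$ under $\hat P$. Predicting $\sigma_2$ when it has this property, and $\sigma_1$ otherwise, gives a classifier with accuracy at least $\mathcal A_{\mathcal D,\alpha+\gamma}(\hat P)$.

The rule thus agnostically learns all binary functions on $r$ points. For error and failure probability below $1/64$, learning a class of VC dimension $r$ requires $\Omega(r/\epsilon^2)$ samples (Anthony and Bartlett, 1999, Theorem 5.2). ∎

## Appendix D. Proofs of Section 6

### D.1 Proof of Theorem 6.1

For each head, put
$$\Gamma^P(q)=\frac1p\sum_{j<p}e^{qU^jk^P_j}\bar v^P_j,$$
with $\Gamma^P=0$ for the empty prompt. Since $A_{t+j}=U^tU^j$,
$$G^P_{\mathfrak h,t}(q)=\frac p{p+t}\,\Gamma^P(qU^t).\tag{7}$$

Fix $S$ and $\eta\in(0,1]$. Expand $\Gamma^P$ in monomials of $q/R$. The sup norms of the coefficients of total degree $m$ sum to at most $R(wR^2)^m/m!$. Thus all coefficients are bounded by $C$. On $\|q\|_2\le R$, truncation at degree $r=\lceil C\ln(e/\eta)\rceil$ causes error at most $R2^{-r}e^{2wR^2}\le\eta$.

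At most $(r+1)^w$ monomials remain. For every head, round each coordinate of their coefficients to a multiple of $\eta/(r+1)^w$. This partitions all prompts into at most $\exp(C\ln^{w+1}(e/\eta))$ classes. Within a class, $\|\Gamma^P(q)-\Gamma^{P'}(q)\|_\infty\le3\eta$ on the ball. Since $U$ preserves the ball, (7) gives
$$\rho_t(P,P')\le3\eta+C\Big|\frac p{p+t}-\frac{p'}{p'+t}\Big|.$$

Let $\Psi(p)=\sum_t\nu_S(t)\,p/(p+t)\in[0,1]$. Split $[0,1]$ into $\lceil\eta^{-2}\rceil$ intervals of length at most $\eta^2$, and refine each class according to the interval containing $\Psi(p)$. The difference $p/(p+t)-p'/(p'+t)$ lies in $[-1,1]$ and has the same sign for all $t$. Within a refined class, therefore,
$$\sum_t\nu_S(t)\Big|\frac p{p+t}-\frac{p'}{p'+t}\Big|^2\le|\Psi(p)-\Psi(p')|\le\eta^2 .$$

By (1), each refined class has $\mathrm{dist}_S$-diameter at most $C\lambda\eta$. Every finite family of prompts thus satisfies $\ln\mathcal N(\epsilon)\le C\ln^{w+1}(e\lambda/\epsilon)$ for $\epsilon\le1$. Dudley's inequality gives
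$$\mathbb E\max_PX_P\le C\int_0^1\ln^{(w+1)/2}(e\lambda/\epsilon)\,d\epsilon\le C\ln^{(w+1)/2}(e\lambda).$$
Symmetrization and monotone convergence prove the first claim. The second follows from (2). ∎

### D.2 Proof of Proposition 6.2

**Step 1. The transformer.** Write $\#,+,-,\uparrow,\downarrow$ for $\sigma_1,\dots,\sigma_5$. At position $s$, let $b_s=\pm1$ for the tokens $+$ and $-$, and let $m_s=\pm1$ for $\uparrow$ and $\downarrow$. Both are zero otherwise.

The embedding contains a constant coordinate, the token indicators, and six spare coordinates. For an indicator $\chi$ and $v\le1$, a feedforward layer can compute $\chi\,\mathrm{Relu}(v)=\mathrm{Relu}(v+\chi-1)$. All the spare coordinates will lie in $[-1,1]$ on every input. On an input of length $n$ whose only $\#$ is in the first position, the layers act as follows.

1. The first head uses the indicator of $\#$ as both attention score and value. At position $s$ it returns $r_s=e/(e+s-1)$. The feedforward layer computes $b_sr_s$.
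2. The second head averages uniformly and returns $W_s/s$, where $W_s=\sum_{j\le s}b_jr_j$. The feedforward layer computes $m_s\mathrm{Relu}(W_s)/s$.
3. The third head averages uniformly and returns, at the last position,
$$u=\frac1n\sum_{s\le n}\frac{m_s}s\mathrm{Relu}(W_s).$$
The feedforward layer computes $\chi u$ as in (3), where $\chi$ now indicates a token other than $\#$.

Define $\tau$ as in Appendix C. Give $\#$ the logit $\chi\tau+\chi u$, give $\sigma_0$ the logit $(1-\chi)\tau$, and give all other tokens logit zero. After a query containing no $\#$, the answer $\#$ has loss $\alpha/2+\ln(1+Te^{-\tau-u})$. This is at most $\alpha$ exactly when $u\ge0$.

**Step 2. The prompts.** For $b=(b_2,\dots,b_L)\in\{\pm1\}^{L-1}$, use the prompt consisting of $\#$ followed by the corresponding tokens $+$ and $-$. Its contribution to $W_s$, for $s\ge L$, is $\zeta(b)=\sum_{j=2}^Lb_jr_j$.

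These numbers are distinct. Indeed, for $b\ne b'$ the rational function $\sum_j(b_j-b'_j)/(X+j-1)$ is nonzero and has rational coefficients. It cannot vanish at the transcendental number $e$.

**Step 3. The queries.** Let $f:\{\pm1\}^{L-1}\to\{\pm1\}$ be arbitrary. Order the numbers $\zeta(b)$ as $\zeta_1<\dots<\zeta_M$, and choose
$$\theta_1<\zeta_1<\theta_2<\dots<\theta_M<\zeta_M.$$
The matrix $(\mathrm{Relu}(\zeta_k-\theta_i))_{k,i}$ is triangular with positive diagonal. So there are coefficients $c_i$ with
$$\sum_ic_i\,\mathrm{Relu}(\zeta(b)-\theta_i)=f(b)\qquad\text{for all }b.$$

Fix $\eta>0$ and build a query on positions $L+1,L+2,\dots$. Begin with enough tokens $+$ that $r_s$ and $1/s$ are below $\eta$ from then on. For $i=1,\dots,M$, do the following.

- Append tokens $+$ or $-$ until the query's total contribution to $W_s$ is within $\eta$ of $-\theta_i$.
- Append a run of arrows whose sum of $m_s/s$ is within $\eta$ of $c_i$.

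Both steps terminate, since $\sum r_s$ and $\sum1/s$ diverge and their terms are below $\eta$. Arrows do not change $W_s$, and the prompt contains no arrows. Hence, at the end of the query,
$$nu=\sum_ic_i'\,\mathrm{Relu}(\zeta(b)-\theta_i'),\qquad|c_i'-c_i|\le\eta,\quad|\theta_i'-\theta_i|\le\eta,$$
where $c_i'$ and $\theta_i'$ do not depend on $b$. For small $\eta$, the sign of $u$ is $f(b)$ for every $b$.

Apply this to the $L-1$ coordinate functions $f(b)=b_j$. The resulting queries, each with answer $\#$, are $0$-shattered at length $L$. Lemma C.1 completes the proof. ∎
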